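# The convergence rate of breakdown-free block conjugate gradients with a relative rank tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** The breakdown-free block conjugate gradient (BFBCG) method of Ji and Li discards dependent search directions and continues without a restart. Its theory assumes exact dependence, whereas an implementation decides rank with a tolerance $\tau>0$. We analyze the unpreconditioned method with a relative tolerance, in exact arithmetic. For three or more right-hand sides and condition number $\kappa>1$, its worst-case convergence factor tends, as $\tau\to0^+$, to
$$(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}=1-4/\kappa+O(\kappa^{-2}).$$
The worst-case cost per digit is therefore of order $\kappa$ instead of $\sqrt\kappa$, however small the tolerance. When the test is applied to the search block, a slowdown to order $\lambda_n/\lambda_2$ occurs on every matrix with $\lambda_{n-1}\ge3\lambda_1$ and $\lambda_n\ge1100\lambda_2$ ($n\ge4$), for every small $\tau$ and two right-hand sides depending on $\tau$. For runs whose retained columns are eventually fixed, we also find the exact rate of every singular value of the retained residual block, at any block size.

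**Keywords** Block conjugate gradient method · Rank tolerance · Near-breakdown · Convergence rate · Spectral curve

**Mathematics Subject Classification** 65F10 · 65F50 · 68W40

## 1 Introduction

The Block Conjugate Gradient (BCG) algorithm [9] solves
$$AX=B,$$
where $B$ has $s$ columns and $A$ is an $n\times n$ Symmetric Positive Definite (SPD) matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$. It minimizes
$$F(X)=\operatorname{trace}\big((X-X^*)^TA(X-X^*)\big),\qquad X^*=A^{-1}B,$$
over block Krylov subspaces. It thus needs $O(\sqrt\kappa)$ iterations per digit, where $\kappa=\lambda_n/\lambda_1$.

BCG breaks down when a block loses rank. The Breakdown-Free BCG (BFBCG) algorithm of Ji and Li [6] continues with an orthonormal basis of the reduced search space. They show that exact rank deficiency then does not damage conjugacy, and they argue that continuing is faster than restarting. In practice, nearly dependent directions are discarded too. This near-breakdown case is examined in [6] by an experiment. Tichý, Meurant and Šimonová [15] list the effect of removing vectors on convergence among the unresolved questions about BCG.

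One might expect a tiny tolerance to have a tiny effect. We show that a single discarded direction can remove the acceleration for the rest of the run, with no rounding errors involved. Put
$$\rho=\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}=1-\frac4\kappa+O(\kappa^{-2}).\tag{1.1}$$
For the three relative rank tests of Sect. 2, we prove the following.

- **Sharp worst case.** Every run satisfies $F(X_{k+2})\le(\rho^2+32\tau\sqrt s)^2F(X_k)$. For $s\ge3$, $\kappa>1$ and every sufficiently small $\tau>0$, some run satisfies $F(X_{k+1})=\rho^2F(X_k)>0$ for all $k\ge2$ (Theorems 4.1 and 4.2). For large $\kappa$, this is only about twice the worst-case speed of steepest descent.
- **Prescribed matrices.** Suppose the search block is tested, $n\ge4$, $\lambda_{n-1}\ge3\lambda_1$ and $\lambda_n\ge1100\lambda_2$. For every small $\tau$, two suitable right-hand sides force at least a constant times $\lambda_n/\lambda_2$ iterations per digit. A restart would solve either column in four steps (Theorem 4.3).
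- **Exact rates.** If the retained columns are eventually fixed, each singular value of their residual block either becomes zero or decays at an exact linear rate. The rates are given by a Green function on an algebraic curve that the iteration conserves (Theorem 5.1).

Section 2 fixes the algorithm, and Sect. 3 derives its conservation law. Section 4 treats the worst case and Sect. 5 the exact rates. Earlier work is discussed in Sect. 6, and Sect. 7 concludes.

## 2 BFBCG and numerical rank deficiency

Throughout, arithmetic is exact and the preconditioner is the identity. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values.

**Algorithm 1: BFBCG with tolerance $0<\tau<1$**

> $R_0=B-AX_0,\quad W_0=R_0$
>
> For $k=0,1,\dots$, while $R_k\ne0$:
>
> 1. Select an orthonormal basis $\widetilde P_k$ of a subspace of $\operatorname{range}(W_k)$ by a rank test.
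> 2. $X_{k+1}=X_k+\widetilde P_k(\widetilde P_k^TA\widetilde P_k)^{-1}\widetilde P_k^TR_k$
> 3. $R_{k+1}=R_k-A(X_{k+1}-X_k)$
> 4. $W_{k+1}=R_{k+1}-\widetilde P_k(\widetilde P_k^TA\widetilde P_k)^{-1}\widetilde P_k^TAR_{k+1}$

We consider three tests.

- **(Q)** Apply QR with column pivoting to $W_k$, the implementation suggested in [6]. Keep the pivots that exceed $\tau$ times the first in modulus.
- **(S)** Keep the left singular vectors of $W_k$ with $\sigma_j>\tau\sigma_1$.
- **(R)** Keep $\operatorname{range}(W_kC_k)$, where $C_k$ holds the right singular vectors of $R_k$ with $\sigma_j>\tau\sigma_1$.

Proposition 2.1 lists the relations that survive any truncation. Blocks with negative index are empty.

**Proposition 2.1** *The columns of $W_k-R_k$ lie in $\operatorname{range}(\widetilde P_{k-1})$, and*
$$R_k^T\widetilde P_{k-1}=0,\qquad R_k^T\widetilde P_{k-2}=0,\qquad W_k^TA\widetilde P_{k-1}=0.\tag{2.1}$$
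*Hence $(R,P)=(R_k,W_k)$ satisfies*
$$(P-R)^TR=0,\qquad (P-R)^TAP=0.\tag{2.2}$$
*Every pair satisfying (2.2) obeys*
$$\|Rx\|\le\|Px\|\le\sqrt\kappa\,\|Rx\|\quad\text{for all }x.\tag{2.3}$$

*Proof* The first assertion and the outer relations in (2.1) follow directly from the updates. The middle relation follows from $R_{k-1}^T\widetilde P_{k-2}=0$ and $\widetilde P_{k-1}^TA\widetilde P_{k-2}=0$. The two relations in (2.2) give $\|Rx\|\le\|Px\|$ and $\|Px\|_A\le\|Rx\|_A$, which imply (2.3). □

Call a pair $(R,P)$ of $n\times\ell$ matrices *admissible* if it satisfies (2.2) and $R$ has rank $\ell$. Write $D=R^TR$ and $D_+=R_+^TR_+$, and define its *successor* by
$$\alpha=(P^TAP)^{-1}D,\quad R_+=R-AP\alpha,\quad \beta=D^{-1}D_+,\quad P_+=R_++P\beta.\tag{2.4}$$

**Proposition 2.2** *The successor satisfies $P^TR_+=0$, $P^TAP_+=0$ and (2.2). Moreover, suppose that $R_kC$ has full column rank and $\operatorname{range}(\widetilde P_k)=\operatorname{range}(W_kC)$. Then $(R_kC,W_kC)$ is admissible, with successor $(R_{k+1}C,W_{k+1}C)$.*

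*Proof* By (2.2), $P^TR=D$ and $R^TAP=P^TAP$, so $P^TR_+=R^TR_+=0$. Since $AP=(R-R_+)\alpha^{-1}$, we get $P^TAR_+=-P^TAP\beta$, that is, $P^TAP_+=0$. Now $P_+-R_+=P\beta$ gives (2.2). The conditions $P^TR_+=0$ and $P^TAP_+=0$ also determine the updates in Algorithm 1. □

If $R_+$ loses rank, we replace the successor by $(R_+C,P_+C)$, where the columns of $R_+C$ are a basis of $\operatorname{range}(R_+)$. Nothing is lost, because $R_+$ and $P_+$ have the same kernel.

## 3 A conservation law

A truncation leaves an admissible pair that need not arise from any start with $P=R$. We show that the iteration never forgets this discrepancy. For an admissible pair, put $Y=[R,P]$, $H=(A-zI)^{-1}$ and
$$S(z)=2zY^THY+\begin{bmatrix}0&D\\D&2P^TP\end{bmatrix}=2Y^TAHY-\begin{bmatrix}2D&D\\D&0\end{bmatrix}.\tag{3.1}$$
Define
$$\Omega=\begin{bmatrix}0&-D\\D&0\end{bmatrix},\qquad L(z)=\Omega^{-1}S(z),\qquad \chi(z,\mu)=\det(\mu I-L(z)).$$
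Then
$$L(0)=\begin{bmatrix}I&2D^{-1}P^TP\\0&-I\end{bmatrix},\qquad L(\infty)=\begin{bmatrix}-I&0\\2I&I\end{bmatrix}.\tag{3.2}$$

**Theorem 3.1** *If $R_+$ has rank $\ell$, then*
$$L_+=T^{-1}LT,\qquad \Omega_+=T^T\Omega T,\qquad T(z)=\begin{bmatrix}I&I\\-z\alpha&\beta-z\alpha\end{bmatrix}.\tag{3.3}$$
*In general, if $R_+$ has rank $\ell'$, then $\chi=(\mu^2-1)^{\ell-\ell'}\chi_+$, where $\chi_+=1$ if $\ell'=0$.*

*Proof* Factor $T=T_1T_2$ with
$$T_1=\begin{bmatrix}I&0\\-z\alpha&I\end{bmatrix},\qquad T_2=\begin{bmatrix}I&I\\0&\beta\end{bmatrix}.$$
Let $G=R-zP\alpha$, so that $YT_1=[G,P]$ and $R_+=G-(A-zI)P\alpha$. As $D\alpha=\alpha^TP^TAP\alpha$ is symmetric,
$$R_+^THR_+=G^THG-D\alpha+z\alpha^TP^TP\alpha,\qquad P^THR_+=P^THG-P^TP\alpha.$$
With $Y'=[R_+,P]$, these identities say that
$$S':=T_1^TST_1=2zY'^THY'+\begin{bmatrix}0&D\\D&2P^TP\end{bmatrix}.$$
Also $T_1^T\Omega T_1=\Omega$. Next, $Y'T_2=[R_+,P_+]$, $D\beta=D_+$ and $P_+^TP_+=D_++\beta^TP^TP\beta$. Therefore $T_2^TS'T_2=S_+$ and $T_2^T\Omega T_2=\Omega_+$, which proves (3.3).

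For $\ell'<\ell$, let $L'=\Omega^{-1}S'=T_1^{-1}LT_1$ and
$$\mathscr I=\{(c,0):R_+c=0\},\qquad \mathscr J=\{x:y^T\Omega x=0\text{ for all }y\in\mathscr I\}.$$
For $y\in\mathscr I$ we have $S'y=\Omega y$. Thus $L'y=y$ and $y^T\Omega L'x=-y^T\Omega x$ for all $x$. So $L'$ is the identity on $\mathscr I$, preserves $\mathscr J$, and is minus the identity on $\mathbb C^{2\ell}/\mathscr J$.

Finally, $\mathscr J=\mathscr I\oplus\operatorname{range}(U)$ with $U=T_2\operatorname{diag}(C,C)$. On $\mathscr J/\mathscr I$, the matrix of $L'$ is $(U^T\Omega U)^{-1}U^TS'U$. This is the matrix $L_+$ of the reduced successor. □

For one column, a single Taylor coefficient of $\chi$ can force slow convergence.

**Corollary 3.1** *Let $(r_k,p_k)$ be the successive pairs generated by an admissible pair of vectors $(r_0,p_0)$. Put $f_k=r_k^TA^{-1}r_k$ and $x_k=\sqrt{\lambda_1f_k}\,\|p_k\|/\|r_k\|^2$. If $x_0>2$, then no $r_k$ vanishes, and*
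$$f_k\ge\Big(1-\frac1{x_0}\Big)^2\Big(1-\frac1{(x_0-1)^2}\Big)^kf_0.$$

*Proof* Let $\pi_k=\|p_k\|^2/D_k^2$. By (3.1), $\det L_k(z)=-1+4\nu z+O(z^2)$, where
$$\nu=f_k\pi_k-r_k^TA^{-1}p_k/D_k.$$
By Theorem 3.1, $\nu$ does not depend on $k$, and termination would imply $\nu=0$. The Cauchy–Schwarz inequality gives $|\lambda_1\nu-x_k^2|\le x_k$. Hence $\nu>0$ and $x_k^2+x_k\ge x_0^2-x_0$, so $x_k\ge x_0-1$.

From (2.4),
$$\pi_k-\pi_{k-1}=\frac1{D_k}\le\frac1{\lambda_1f_k}=\frac{\pi_k}{x_k^2}.$$
Thus $\pi_0/\pi_k\ge(1-(x_0-1)^{-2})^k$. The claim follows from $f_k=x_k^2/(\lambda_1\pi_k)$. □

## 4 Worst-case convergence analysis

### 4.1 Convergence rate

The upper bound allows directions to be discarded and readmitted any number of times.

**Theorem 4.1** *Under each of the tests (Q), (S) and (R),*
$$F(X_{k+1})\le\big(\rho^2+32\tau\sqrt s\big)^2F(X_{k-1})\qquad(k\ge1).$$

*Proof* We use the trace inner product, with $\|V\|_A^2=\langle V,AV\rangle$. Write $F_k=F(X_k)$ and $\xi=\tau\kappa\sqrt s$. Since $1-\rho^2\le8/\kappa$, it suffices to prove the bound with $\rho^2+4\xi(1-\rho^2)$ inside the square. As $F_k$ is nonincreasing, we may assume $\xi<1/4$ and $F_k>0$.

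By (2.3), each test provides a block $\widehat W_k$ with columns in $\operatorname{range}(\widetilde P_k)$ such that
$$\|W_k-\widehat W_k\|_F\le\tau\sqrt{s\kappa}\,\|R_k\|_F=\xi\kappa^{-1/2}\|R_k\|_F.\tag{4.1}$$
For (Q) and (S) take $\widetilde P_k\widetilde P_k^TW_k$, and for (R) take $W_kC_kC_k^T$. It follows that $\langle R_k,\widehat W_k\rangle\ge(1-\xi)\|R_k\|_F^2$ and $\|\widehat W_k\|_A\le(1+\xi)\|W_k\|_A$. The step is at least as good as a line search along $\widehat W_k$, so
$$F_k-F_{k+1}\ge(1-4\xi)\|R_k\|_F^4/\|W_k\|_A^2.\tag{4.2}$$
In particular, $q=F_k/F_{k-1}$ and $q'=F_{k+1}/F_k$ are less than one.

By (2.1), (4.1) and $\|R_{k-1}\|_F^2\le(\kappa/q)\|R_k\|_F^2$,
$$\langle R_k,R_{k-1}\rangle=\langle R_k,W_{k-1}-\widehat W_{k-1}\rangle\le\xi q^{-1/2}\|R_k\|_F^2.$$
The step $V=X_k-X_{k-1}$ has $\|V\|_A^2=F_{k-1}-F_k$ and
$$\langle W_k-R_k,AV\rangle=\|R_k\|_F^2-\langle R_k,R_{k-1}\rangle.$$
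The Cauchy–Schwarz inequality therefore gives
$$\frac{F_k\|W_k-R_k\|_A^2}{\|R_k\|_F^4}\ge\frac{\max(\sqrt q-\xi,0)^2}{1-q}\ge\frac{1-4\xi}{1-q}-1.\tag{4.3}$$

By (2.2), $\|R_k\|_A^2=\|W_k\|_A^2+\|W_k-R_k\|_A^2$. The Kantorovich inequality states that $F_k\|R_k\|_A^2\le K\|R_k\|_F^4$ with $K=(\kappa+1)^2/(4\kappa)$. Combining these with (4.2) and (4.3) yields
$$K+1\ge(1-4\xi)\Big(\frac1{1-q}+\frac1{1-q'}\Big)\ge\frac{2(1-4\xi)}{1-\sqrt{qq'}}.$$
The last step applies the arithmetic–geometric mean inequality termwise to the geometric series. Since $2/(K+1)=1-\rho^2$, we obtain $\sqrt{qq'}\le\rho^2+4\xi(1-\rho^2)$. □

The lower bounds use independent two-dimensional problems that a truncation merges one step before they would finish.

**Lemma 4.1** *Let $u_j,v_j$ $(1\le j\le m)$ be orthonormal bases of mutually orthogonal $A$-invariant planes. Suppose that $\zeta_j=-v_j^TAu_j/u_j^TAu_j>0$, and put $d_j=v_j+\zeta_ju_j$. If $R_0$ and $\widetilde P_0$ both have range $\operatorname{span}\{u_j\}$, then $R_1$ and $W_1$ are the images of $R_0$ under the linear maps $u_j\mapsto\zeta_jv_j$ and $u_j\mapsto\zeta_jd_j$, respectively. If also $\widetilde P_1$ has $m-1$ columns, then for $k\ge2$ the block $R_k$ has rank at most one and nothing nonzero is discarded.*

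*Proof* The formulas follow by carrying out the first step in each plane. The columns of $R_2$ lie in a space of dimension $2m$. By (2.1), they are orthogonal to the $2m-1$ independent columns of $[\widetilde P_0,\widetilde P_1]$. The rank of $R_k$ cannot increase, and at rank one every test keeps all of $\operatorname{range}(W_k)$. □

**Theorem 4.2** *Let $\kappa>1$ and $s\ge3$, and fix one of the tests (Q), (S), (R). For every sufficiently small $\tau>0$ there are a $6\times6$ SPD matrix of condition number $\kappa$ and a block $R_0$ such that*
$$F(X_{k+1})=\rho^2F(X_k)>0\qquad\text{for all }k\ge2.$$

*Proof* Appending zero columns reduces the claim to $s=3$. Put $\vartheta=(\kappa-1)/(\kappa+1)$ and $a=1+\rho^2$. Then
$$\rho^2=\frac{\vartheta^2}{2-\vartheta^2},\qquad 1-\vartheta^2=\frac{1-\rho^2}a,\qquad \vartheta^2-\rho^2=\rho^2(1-\vartheta^2).$$
Let $A$ be block diagonal, acting in the basis $u_j,v_j$ as
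$$\begin{bmatrix}1-t_j&-\sqrt{\vartheta^2-t_j^2}\\-\sqrt{\vartheta^2-t_j^2}&1+t_j\end{bmatrix},\qquad (t_1,t_2,t_3)=(\rho,-\rho,\vartheta^2).$$
Its eigenvalues are $1\pm\vartheta$, and $\zeta_j^2=(\vartheta^2-t_j^2)/(1-t_j)^2$. This function of $t_j$ has its unique maximum at $\vartheta^2\ne\pm\rho$, so $\zeta_3>\max(\zeta_1,\zeta_2)$.

*A slow pair.* The pair $r=(v_1+v_2)/\sqrt2$, $p=(d_1+d_2)/\sqrt2$ is admissible. Using $\|d_j\|^2=1+\zeta_j^2$ and $d_j^TAd_j=(1-\vartheta^2)/(1-t_j)$, we find
$$r^Tr=r^TAr=1,\qquad p^Tp=\frac1{1-\rho^2},\qquad p^TAp=\frac1a.\tag{4.4}$$
For any admissible pair satisfying (4.4), the identity $A^2=2A-(1-\vartheta^2)I$ gives
$$r^TA^2p=1,\qquad p^TA^2p=\frac1a,\qquad p^TA^3p=\frac{1+\vartheta^2}a.$$
Its step length is $\alpha=a$, and so
$$r_+^Tr_+=a-1=\rho^2,\qquad r_+^TAr_+=1-2a+a(1+\vartheta^2)=\rho^2,$$
$$p_+^Tp_+=\rho^2+\frac{\rho^4}{1-\rho^2}=\frac{\rho^2}{1-\rho^2},\qquad p_+^TAp_+=\rho^2-\frac{\rho^4}a=\frac{\rho^2}a.$$
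Thus $(r_+,p_+)/\rho$ satisfies (4.4) again. Since $A^{-1}$ is a combination of $I$ and $A$, each step multiplies $r^TA^{-1}r$ by exactly $\rho^2$.

*Reaching the slow pair.* Let $\Psi$ be the map $u_j\mapsto\zeta_jd_j$ for (Q) and (S), and $u_j\mapsto\zeta_jv_j$ for (R). The vectors $\Psi u_j$ are orthogonal, and their lengths satisfy $\Gamma_3>\max(\Gamma_1,\Gamma_2)$. Fix $\Gamma$ strictly between these two numbers, and let $\gamma=\min(\Gamma_1,\Gamma_2)$.

Let $y=p/\|p\|$ for (Q) and (S), and $y=r$ for (R). Complete $y$ to an orthonormal basis $y,w$ of $\operatorname{span}\{\Psi u_1,\Psi u_2\}$. For $\tau<\gamma/\Gamma_3$, take
$$R_0=[\,\gamma\Psi^{-1}y,\ \ \tau\Gamma\,\Psi^{-1}w,\ \ u_3\,].$$
Its singular values lie in $(\tau,1]$. The moduli of the QR pivots lie between the extreme singular values, so no test discards anything at step 0.

At step 1 the tested block has orthogonal columns of lengths $\gamma$, $\tau\Gamma$ and $\Gamma_3$. Exactly the second is discarded. The first columns of $R_1,W_1$ form a multiple of $(r,p)$. The third columns lie in an orthogonal invariant plane and do not affect them.

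By Lemma 4.1 and Proposition 2.2, the first column follows (2.4) from then on. For $k\ge2$ the other residual columns are fixed multiples of it. □

Hence, for $s\ge3$, the supremum of $\limsup_kF(X_k)^{1/(2k)}$ over all problems of condition number $\kappa$ tends to $\rho$ as $\tau\to0^+$. With $\tau=0$, every run terminates [6].

### 4.2 Number of iterations

The next theorem shows that the slowdown does not need a specially built matrix and is present from the first iterations.

**Theorem 4.3** *Let $A$ be any SPD matrix with $n\ge4$, $\lambda_{n-1}\ge3\lambda_1$ and $\kappa_2:=\lambda_n/\lambda_2\ge1100$. For each $0<\tau\le1/(10\sqrt{\kappa_2})$ there is $B\in\mathbb R^{n\times2}$ such that, with $X_0=0$ and test (Q) or (S),*
$$F(X_k)\ge\frac1{13}\Big(1-\frac{67}{\kappa_2}\Big)^kF(X_0)\qquad\text{for all }k.$$
*Reaching $F(X_k)\le\varepsilon^2F(X_0)$ thus takes at least $\frac{\kappa_2}{72}\log\frac1{13\varepsilon^2}$ iterations.*

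*Proof* With orthonormal eigenvectors $e_1,\dots,e_n$, apply Lemma 4.1 to
$$u_1=\frac{\sqrt{\kappa_2}\,e_2+e_n}{\sqrt{\kappa_2+1}},\quad v_1=\frac{e_2-\sqrt{\kappa_2}\,e_n}{\sqrt{\kappa_2+1}},\quad u_2=\frac{e_1+e_{n-1}}{\sqrt2},\quad v_2=\frac{e_1-e_{n-1}}{\sqrt2}.$$
Then $1+\zeta_1^2=(\kappa_2+1)^2/(4\kappa_2)$ lies in $[\kappa_2/4,\,0.251\kappa_2]$, and $1/2\le\zeta_2<1$.

Let $\Psi u_j=\zeta_jd_j$ and $\Gamma_j=\zeta_j(1+\zeta_j^2)^{1/2}$. Put
$$r=(\sqrt3v_1+v_2)/2,\qquad p=(\sqrt3d_1+d_2)/2.$$
Choose $w\in\operatorname{span}\{d_1,d_2\}$ with $w\perp p$ and $\|w\|=\|p\|$, and set
$$B=[\,b,\ 0.9\tau\Psi^{-1}w\,],\qquad b=\Psi^{-1}p.$$

We have $\|b\|^2=(3\zeta_1^{-2}+\zeta_2^{-2})/4\in[1/4,\,1.003]$. Since $\|\Psi^{-1}\|^2\le16/5$, the second column has squared norm at most $0.007$. Thus $\|B\|_F^2\le\min(1.01,\,1.03\|b\|^2)$. Moreover,
$$\frac{\|p\|^2}{\Gamma_1}\ge\frac34,\qquad \Gamma_2\|b\|^2\le\frac{3\sqrt2\,\zeta_1^{-2}+\sqrt5}4<0.57.$$
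Both the singular value ratio and the pivot ratio of $B$ are therefore at least
$$\frac{\sqrt{\det B^TB}}{\|B\|_F^2}=\frac{0.9\tau\|p\|^2}{\Gamma_1\Gamma_2\|B\|_F^2}>1.1\tau.$$
So step 0 keeps both directions. Then $W_1=[p,\,0.9\tau w]$, and step 1 keeps only $p$. By Lemma 4.1, the first column follows (2.4), starting from $(r,p)$.

Here $\|r\|=1$, $r^TA^{-1}r\ge1/(8\lambda_1)$ and $\|p\|^2\ge3\kappa_2/16$. In Corollary 3.1 we thus have $x_0^2\ge3\kappa_2/128>25$ and $(x_0-1)^2>\kappa_2/67$. For $k\ge1$ it gives
$$F(X_k)\ge0.08\,\lambda_1^{-1}(1-67/\kappa_2)^{k-1}.$$
Since $F(X_0)\le1.01/\lambda_1$, the first claim follows. The second uses $-\log(1-67/\kappa_2)\le72/\kappa_2$. □

All residuals of this run lie in a four-dimensional invariant subspace. Restarted at any time, CG would solve either column within four steps.

The block $B$ above is nearly rank deficient. Orthonormalizing the right-hand sides beforehand does not remove the worst case.

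**Corollary 4.1** *For each $\kappa_0\ge1100$ there is $c>0$ with the following property. For every $0<\tau\le1/(10\sqrt{\kappa_0})$, some $6\times6$ SPD system with condition number at most $2\kappa_0$ and two orthonormal right-hand sides satisfies $F(X_k)\ge c(1-67/\kappa_0)^kF(X_0)$ for all $k$, with $X_0=0$ and test (Q) or (S).*

*Proof* Take $A_4=\operatorname{diag}(1,1,\kappa_0,\kappa_0)$ and its block $B$ from Theorem 4.3. Then $B=B'\operatorname{diag}(1,\tau)$ with $B'$ independent of $\tau$. For small $\eta>0$, let
$$A=\begin{bmatrix}2I&\eta B^T\\\eta B&A_4\end{bmatrix},\qquad R_0=\begin{bmatrix}I\\0\end{bmatrix}.$$
The first step gives
$$R_1=-\frac\eta2\begin{bmatrix}0\\B\end{bmatrix},\qquad W_1=-\frac\eta2\begin{bmatrix}-\frac\eta2B^TB\\B\end{bmatrix}.$$
Compute $R_2,W_2$ with both directions kept, and multiply $R_1,W_1,R_2,W_2$ on the right by $-(2/\eta)\operatorname{diag}(1,1/\tau)$. As $\eta\to0$, these blocks converge uniformly in $\tau$. Their limits are the blocks of steps 0 and 1 in Theorem 4.3, with second columns divided by $\tau$ and zero rows added.

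The two test ratios, divided by $\tau$, therefore converge uniformly to a value above $1.1$ and to $0.9$. For a small $\eta$ independent of $\tau$, step 1 keeps two directions and step 2 keeps one. The retained pair still satisfies the strict inequalities $x_0>5$ and $(x_0-1)^2>\kappa_0/67$.

Since $AR_0=2(R_0-R_1)$ is orthogonal to $R_2$ and to $\widetilde P_1$, the block $W_2$ is conjugate to $\widetilde P_0$. Hence $R_3$ is orthogonal to all five directions used so far and has rank at most one. Corollary 3.1 applies. □

Section 6.3 of [6] monitors the smallest singular value of $R_k$, which can also be read as an absolute test that keeps $\sigma_j(R_k)>\tau$. We do not determine the worst case of that test. The next section does not depend on which test is used.

## 5 Exact rates after the last truncation

Suppose that $\operatorname{range}(\widetilde P_k)=\operatorname{range}(W_kC)$ for all $k\ge k_0$, with a fixed matrix $C$. This holds if nothing nonzero is discarded from step $k_0$ on, or if (Q) keeps the same columns from that step on. We may take $R_{k_0}C$ of full column rank $\ell$.

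By Proposition 2.2, the retained columns then follow (2.4), with exact rank reductions where needed. In this section we renumber from $k_0$ and write $(R_k,P_k)$ for these columns.

### 5.1 The spectral curve

**Lemma 5.1** *If $\operatorname{Im}z\ne0$, then $L(z)$ has no eigenvalue on the imaginary axis. The Hermitian form $\omega(x)=-ix^*\Omega x$ is semidefinite, with the sign of $\operatorname{Im}z$, on the spectral subspace for the right half-plane.*

*Proof* By (3.1),
$$\operatorname{Im}(x^*Sx)=2\operatorname{Im}z\,\|A^{1/2}HYx\|^2.\tag{5.1}$$
Suppose that $Sx=\mu\Omega x$ with $x=(x_1,x_2)\ne0$ and $\mu\in i\mathbb R$. Then $x^*Sx$ is real, so $Yx=0$. Multiplying by $R^T$ gives $x_1=-x_2$. Now (3.1) yields $Sx=-\Omega x$, so $\mu=-1$, a contradiction.

Along $x(t)=e^{tL}x$ we have $\frac d{dt}\omega(x(t))=2\operatorname{Im}(x(t)^*Sx(t))$. On the stated subspace, $x(t)\to0$ as $t\to-\infty$. Integrating and using (5.1) proves the second claim. □

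Factor $\chi$ over $\mathbb C(z)$, and let $m$ be the multiplicity of the factor $\mu-1$. Each distinct irreducible factor defines a compact Riemann surface on which $z$ and $\mu$ are meromorphic. By (3.2), $\mu=\pm1$ above $z=0$ and $z=\infty$. In particular, a constant $\mu$ equals $\pm1$.

In the disjoint union of the surfaces with nonconstant $\mu$, let
$$\mathscr D=\{q:\ \mu(q)\ne\infty,\ \operatorname{Re}\mu(q)>0\}.$$
Its boundary $\mu^{-1}(i\mathbb R\cup\{\infty\})$ consists of finitely many analytic arcs, so it is regular for the Dirichlet problem. On this boundary $z$ is bounded, and it is real by Lemma 5.1. Every component of $\mathscr D$ contains a pole of $z$, since otherwise $\operatorname{Im}z$ would vanish on it.

Let $g$ be the sum of the Green functions of $\mathscr D$ with poles at the poles of $z$, weighted by their orders. Thus $g$ is positive, harmonic away from these poles, and zero on $\partial\mathscr D$. Near each pole, $g-\log|z|$ is bounded.

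For small $z\ne0$, the matrix $L(z)$ has $\ell$ eigenvalues near 1, counted with algebraic multiplicity. Of these, $\ell-m$ define points of $\mathscr D$. Let $q_1,\dots,q_{\ell-m}$ be their limits as $z\to0$, with repetitions. Number them so that the values $\gamma_j=g(q_j)$ are nondecreasing.

### 5.2 Convergence rates

**Theorem 5.1** *For every admissible initial pair, $R_k$ has rank $\ell-m$ for all large $k$, and*
$$\lim_{k\to\infty}\sigma_j(R_k)^{1/k}=e^{-\gamma_j}\in(0,1),\qquad 1\le j\le\ell-m.$$
*In particular, all retained columns are solved in finitely many steps if and only if $\chi=(\mu^2-1)^\ell$.*

*Proof* The rank is eventually constant. By Theorem 3.1, each unit of rank lost removes one factor $\mu^2-1$ and leaves $\mathscr D$ and the $\gamma_j$ unchanged. The unreduced residual equals the reduced one times a fixed matrix of full row rank, which does not affect the limits.

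We may therefore assume that the rank is always $\ell\ge1$. We must prove $m=0$ and the limit formula. Below, $c$ denotes positive constants independent of $k$.

*Step 1: uniform bounds.* Put $N_k=\operatorname{diag}(D_k^{1/2},D_k^{1/2})$ and
$$\widehat L_k=N_kL_kN_k^{-1},\qquad M_k=N_k(T^{(0)}\cdots T^{(k-1)})^{-1}N_0^{-1},\qquad J=\begin{bmatrix}0&-I\\I&0\end{bmatrix},$$
where $T^{(i)}$ is the matrix (3.3) of step $i$. Both $M_k$ and $M_k^{-1}$ are real matrix polynomials in $z$, and
$$\widehat L_k=M_k\widehat L_0M_k^{-1},\qquad M_k^TJM_k=J.$$
The matrix $\widehat L_k$ belongs to the normalized pair $(R_kD_k^{-1/2},P_kD_k^{-1/2})$, for which $\Omega=J$. By (2.3) and (3.1),
$$\|\widehat L_k(z)\|\le c\big(1+\operatorname{dist}(z,\operatorname{spec}A)^{-1}\big).\tag{5.2}$$

Let the finite set $Z$ consist of the eigenvalues of $A$ and the zeros of the discriminant of the square-free part of $\chi$. For a point $q$ with finite $z(q)\notin Z$, let $\Pi_k(q)$ be the spectral projector of $\widehat L_k(z(q))$ for $\mu(q)$. It is holomorphic in $q$.

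The discriminant is a nonzero rational function independent of $k$. With (5.2), it bounds the gaps between distinct eigenvalues below by fixed powers of $\min(1,\operatorname{dist}(z,Z))$ and $(1+|z|)^{-1}$. In the contour integral for $\Pi_k$, use
$$\|(t-\widehat L_k)^{-1}\|\le\|t-\widehat L_k\|^{2\ell-1}/|\chi(z,t)|.$$
This gives a polynomial $h$ with zeros only in $Z$, and an integer $d$, both independent of $k$, such that
$$\|h\Pi_k\|+\|h^2\Pi_k\|\le c(1+|z|)^d.\tag{5.3}$$
In particular, $h\Pi_k$ extends holomorphically to all points with finite $z$.

*Step 2: the boundary.* Let $q\in\partial\mathscr D$ with $z(q)\notin Z$, and write $\Pi=\Pi_k(q)$. Approach $q$ from $\mathscr D$ through points where $\operatorname{Im}z$ has a fixed nonzero sign. Lemma 5.1 shows that $\omega(x)=-ix^*Jx$ is semidefinite on $\operatorname{range}(\Pi)$.

Since $z(q)$ is real, $\widehat L_k^*=-J\widehat L_kJ^{-1}$. Since $\mu(q)$ is imaginary, this implies $\Pi^*J=J\Pi$. For $x\in\operatorname{range}(\Pi)$, the vector $y=\Pi Jx$ then satisfies $y^*Jx=\|x\|^2$. The Cauchy–Schwarz inequality for $\omega$ gives $\|x\|^4\le|\omega(x)||\omega(y)|$, and hence
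$$\|x\|^2/\|\Pi\|^2\le|\omega(x)|\le\|x\|^2.$$
For real $z$, the matrix $M_k$ preserves $\omega$. Consequently
$$\|M_k\Pi_0\|\le\|\Pi_0\|\|\Pi_k\|,\qquad \|M_k^{-1}\Pi_k\|\le\|\Pi_0\|\|\Pi_k\|.$$
By (5.3) and continuity, $h^2M_k\Pi_0$ and $h^2M_k^{-1}\Pi_k$ are bounded on all of $\partial\mathscr D$, uniformly in $k$.

*Step 3: the maximum principle.* Let $|z|$ be large. By (3.2), a vector $x$ in the spectral subspace of $L_{i+1}(z)$ for the eigenvalues near 1 has $\|x_1\|=O(|z|^{-1})\|x_2\|$. As $\alpha$ is invertible, $\|T^{(i)}x\|$ is of exact order $|z|\|x\|$. So for fixed $k$, the matrix $M_k$ scales the corresponding subspace of $\widehat L_0$ by a factor of exact order $|z|^{-k}$.

If $m>0$, then on the surface $\mu\equiv1$ the function $hM_k\Pi_0$ is entire in $z$ and $O(|z|^{d-k})$. It must vanish for $k>d$, which is impossible since $M_k$ is invertible. Thus $m=0$.

The functions
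$$\log\|h^2M_k\Pi_0\|+(k-d)g,\qquad \log\|h^2M_k^{-1}\Pi_k\|-(k+d)g$$
are subharmonic in $\mathscr D$ away from the poles of $z$. They are bounded above near these poles, so the singularities are removable. By Step 2 and the maximum principle,
$$\|h^2M_k\Pi_0\|\le ce^{-(k-d)g},\qquad \|h^2M_k^{-1}\Pi_k\|\le ce^{(k+d)g}.\tag{5.4}$$

*Step 4: passage to $z=0$.* The individual projectors may have poles above $z=0$, where $\ell$ eigenvalues meet. We therefore argue on a small circle.

Let $\mathscr V_k(z)$ be the spectral subspace of $\widehat L_k(z)$ for all eigenvalues near 1. By (5.2), its projector is holomorphic and bounded near zero, uniformly in $k$. By (3.2), on a disc independent of $k$,
$$\mathscr V_k(z)=\{(y,\Theta_k(z)y)\},\qquad \Theta_k(0)=0,\quad\|\Theta_k\|\le1,$$
with $\Theta_k$ holomorphic. In the coordinates $y$, the map $M_k:\mathscr V_0\to\mathscr V_k$ is an invertible holomorphic matrix $G_k(z)$. We have $G_k(0)=D_k^{1/2}D_0^{-1/2}$, so it suffices to find the rates of its singular values.

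Fix $\epsilon>0$. Choose a smaller disc $|z|\le\delta$ that contains no nonzero point of $Z$. Take it so small that its preimage in $\mathscr D$ splits into disjoint neighborhoods of the distinct $q_j$, on which $|g-\gamma_j|<\epsilon$.

For a given $j$, sum $\Pi_0(q)$ over the points above $z$ that lie near some $q_i$ with $\gamma_i\ge\gamma_j$. The sum is a meromorphic projector on the disc, of rank at least $\ell-j+1$. Choose a maximal generically independent set of its columns and clear their pole at zero. This gives a holomorphic matrix $V(z)$.

We can arrange that $V(0)$ has full column rank. Indeed, if $V(0)y=0$ and $y_i\ne0$, replace column $i$ by $V(z)y/z$. This lowers the order of vanishing of the maximal minors, so it can happen only finitely often.

By continuity, the columns of $V(0)$ lie in $\mathscr V_0(0)$. By (5.4), $\|M_kV\|\le ce^{-k(\gamma_j-\epsilon)}$ on $|z|=\delta$, and hence at $z=0$. The Courant–Fischer theorem gives
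$$\sigma_j(G_k(0))\le ce^{-k(\gamma_j-\epsilon)}.\tag{5.5}$$

On the circle, split $G_k^{-1}$ by the projectors $\Pi_k(q)$. By (5.4), it is a sum of $\ell$ matrices of rank at most one, with norms at most $ce^{k(\gamma_j+\epsilon)}$. Hadamard's inequality bounds its determinant by the product of these norms. The maximum principle for $\det G_k^{-1}$ then gives
$$\prod_{j=1}^{\ell}\sigma_j(G_k(0))\ge c\,e^{-k(\gamma_1+\dots+\gamma_\ell+\ell\epsilon)}.$$
Together with (5.5), this yields $\sigma_j(G_k(0))\ge ce^{-k(\gamma_j+(2\ell-1)\epsilon)}$. Since $\epsilon$ is arbitrary, the proof is complete. □

As an illustration, the pair (4.4) has
$$\chi=\mu^2-\frac{y^2\,(y^2-4\rho^2/a^2)}{(y^2-\vartheta^2)^2},\qquad y=1-z.$$
Here $z$ maps $\mathscr D$ onto the complement of the real interval $|1-z|\le2\rho/a$. The ratio of its endpoints is $((1+\rho)/(1-\rho))^2\sim\kappa^2/4$. One truncation has, in effect, squared the condition number.

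## 6 Relation to other work

### 6.1 Handling rank deficiency

O'Leary [9] proposed restarting with a smaller block, and Dubrulle [3] keeps the block size fixed through changes of basis. Nikishin and Yeremin [8] reduce the block using an additional $A$-orthogonal projector. Birk and Frommer [1] deflate within a Lanczos process. Robbé and Sadkane [12] retain and reintroduce nearly dependent directions in block GMRES, and Giraud and Xiang [4] study partial convergence for symmetric systems. Our lower bounds concern Algorithm 1 only, and they do not contradict the analysis of exact rank deficiency in [6].

The experiments in [15] show that BFBCG is typically slower than Dubrulle's variants. Section 4 gives a mechanism for such a delay that needs no rounding errors.

Sinha [13] relates block Lanczos with singular value truncation to an exact recurrence for a nearby larger problem. There the discarded quantity is a small term in the Lanczos relation. In BFBCG, a direction can be small only because its residual is small, while remaining strongly coupled to the retained ones. This is why the damage in Sect. 4 does not shrink with $\tau$.

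### 6.2 Conjugate gradients from an arbitrary direction

For one column, Crowder and Wolfe [2] showed that CG with a nonstandard first direction can converge only linearly. Powell [10] proved that it either terminates or converges linearly, and Yuan [17] analyzed the rate further. Theorem 5.1 gives this alternative for each singular value at every block size, with the exact rates. The two-step argument in Theorem 4.1 is in the spirit of the analysis of inexact CG by Golub and Ye [5].

Conserved spectral curves are a standard tool for discrete integrable systems [7]. For one column, the normalized recurrence is of the type studied by Ragnisco [11]. The link between spectral curves, Green functions and growth rates is classical for finite-gap Jacobi operators [14]. Step 2 in Sect. 5 adapts Krein's definiteness argument for Hamiltonian systems [16].

## 7 Conclusions

With a small relative rank tolerance and at least three right-hand sides, the worst-case convergence factor of BFBCG in exact arithmetic is (1.1), up to a term that vanishes with $\tau$. Lowering the tolerance therefore does not restore the $\sqrt\kappa$ guarantee, and continuing after a truncation can be far slower than restarting. The delay lasts because the recurrence conserves a spectral curve, which also determines the exact rates once the retained columns are fixed.

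The lower bounds use constructed right-hand sides. The size of the delay for random right-hand sides, the worst case of an absolute tolerance, and the added effect of rounding errors are not settled here.
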